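\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sen}{sen}

\begin{document}

\title{\bf Variance Penalties and Sensitivity to Noise\\
in Mean-Field Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance terms are added to a linear-quadratic cost in order to make the
optimal pair insensitive to the noise. We study whether they do so, measuring
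sensitivity by the mean square of the Malliavin derivative. Consider a linear
mean-field stochastic differential equation with deterministic coefficients on
a finite horizon, the coefficients of the state and of the control being
constant. We prove a reverse Poincar\'e inequality: every control can be
replaced by one with the same mean, for which the sensitivities of the terminal
state, the state path and the control are bounded by a fixed multiple of the
original variances. If the control and terminal weights are uniformly positive
definite, then the control that is optimal for constant penalties on the
variances of the whole state and control is also optimal for the corresponding
sensitivity penalties, up to a factor independent of the penalties. Both
results rest on a comparison of Riccati equations with different noise
intensities that is uniform over all scalar weights. The conclusions can fail
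if the coefficients depend on time, or if only one coordinate of the state is
penalized. In the examples, the terminal variance can be made arbitrarily
small, while its product with the sensitivity is bounded away from zero.
\end{abstract}

\section{Introduction.}

Fix $T>0$. Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete
probability space, and let $\mathbb F=\{\mathcal F_s\}_{s\ge0}$ be the
augmented filtration that it generates. We work with the controlled mean-field
equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+Bu+\widehat A\,\E X+\widehat B\,\E u\big\}ds
+\sum_{\ell=1}^d\big\{C_\ell X+D_\ell u+\widehat C_\ell\E X
+\widehat D_\ell\E u\big\}dW_\ell,\\
X(0)&=x\in\R^n,
\end{aligned}\right.
\end{equation}
whose coefficients are deterministic. The control $u$ belongs to the space
$\cU$ of square integrable, progressively measurable $\R^m$-valued processes
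on $[0,T]$. For a symmetric matrix $Z$ we write $Z[y]=\langle Zy,y\rangle$.
The classical linear-quadratic (LQ) cost is
\[
J_0(u)=\E\Big\{\int_0^T\big(Q_0[X]+R_0[u]\big)ds+G_0[X(T)]\Big\}.
\]

Yong \cite{Yong} solved the LQ problem for \eqref{state}, with $d=1$, by means
of two Riccati equations. His reason for putting expectations into the cost was
that an optimal pair should not react too strongly to a change in the random
input. To this end he proposed the functional
\begin{equation}\label{JV}
J_V(u)=J_0(u)+\int_0^T\big(q\var X(s)+\rho\var u(s)\big)ds+g\var X(T),
\end{equation}
where $\var\xi=\E|\xi-\E\xi|^2$, and he discussed the price of the resulting
decrease in variance. In this paper $q,\rho,g\ge0$ are constants.

\medskip\noindent{\bf Problem (V).} Given $x$, minimize $J_V$ over $\cU$.
\medskip

The theory has since been extended to infinite horizons \cite{HLY}, indefinite
weights \cite{Sun} and random coefficients \cite{XX,WY}. We return to the
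question behind \eqref{JV}: does a variance penalty produce insensitivity?

Sensitivity to the random input can be measured directly. Let $W'$ be an
independent copy of $W$, and put $W^\e=e^{-\e}W+\sqrt{1-e^{-2\e}}\,W'$. For a
square integrable $\mathcal F_T$-measurable $\xi=\xi(W)$, define
\begin{equation}\label{sen}
\sen\xi=\lim_{\e\downarrow0}\frac{\E|\xi(W^\e)-\xi(W)|^2}{2\e}
=\E\int_0^T|\nabla_s\xi|^2ds\in[0,\infty].
\end{equation}
Here $\nabla$ is the Malliavin derivative \cite{Nualart}. (The derivative used
in \cite{Yong} is its adapted projection, for which the right side of
\eqref{sen} gives the variance.) Set
\[
J_S(u)=J_0(u)+\int_0^T\big(q\sen X(s)+\rho\sen u(s)\big)ds+g\sen X(T).
\]

\noindent{\bf Problem (S).} Given $x$, minimize $J_S$ over $\cU$.
\medskip

The Poincar\'e inequality gives $\var\xi\le\sen\xi$, which is the wrong
direction for our purpose. The ratio of the two sides can be arbitrarily large;
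this is the subject of the theories of noise sensitivity \cite{BKS} and
superconcentration \cite{Chatterjee}. For fixed penalties the solution of
Problem (V) has bounded feedback gains, and Gronwall's inequality bounds its
sensitivity. That bound is lost when the variance is pushed down, because the
gains may then become unbounded. The question is therefore one of uniformity in
$(q,\rho,g)$. We obtain the following answers.

\begin{enumerate}
\item Suppose that $A,B,C_\ell,D_\ell$ are constant. Then every control can be
replaced by one with the same mean, whose sensitivities are at most $K$ times
the original variances. This holds simultaneously for the terminal state, the
state path and the control (Theorem \ref{main1}). The constant depends only on
$A,B,C_\ell,D_\ell$ and $T$. No controllability, stabilizability or rank
condition is imposed.

\item Suppose in addition that $Q_0,G_0\ge0$, and that $R_0$ and $G_0+gI$ are
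uniformly positive definite. Then the solution $\bar u$ of Problem (V)
satisfies $J_S(\bar u)\le K\inf J_S$, with $K$ independent of $x,q,\rho,g$
(Theorem \ref{main2}). Thus the two Riccati equations of \cite{Yong} solve
Problem (S) up to a constant factor.

\item For constant $A,B,C_\ell,D_\ell$, prescribe the mean control, and suppose
that the resulting mean diffusion coefficient is analytic in time and not
identically zero. Then the least weighted variance has order
$g^\alpha(\log g)^\beta$ as $g\to\infty$, with $\alpha$ rational and
$\beta\in\{0,1\}$. The order is the same for sensitivity, and it does not
depend on the noise intensity (Corollary \ref{price}).

\item There is a two-dimensional system with coefficients polynomial in time
for which $\inf_u\var X(T)=0$, although
$\var X(T)\cdot\sen X(T)\ge4/9^4$ for every control. The same holds for one
coordinate of a five-dimensional system with constant coefficients
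(Theorem \ref{uncertainty}). For these systems, driving the variance to zero
forces the sensitivity to infinity.
\end{enumerate}

The first three results follow from Theorem \ref{riccati}. It states that, for
constant coefficients, a change of noise intensity changes the solution of the
Riccati equation by at most a constant factor, uniformly in time and over all
weights that are multiples of the identity. This range contains the singular
regimes of cheap and of fast control, whose deterministic theory goes back to
\cite{KS,Seidman}. Related stochastic work treats two-scale Riccati equations
\cite{GTYZ}, singular terminal values \cite{AKPP}, covariance steering
\cite{LT} and controllability \cite{LW}. Penalties on sensitivity to finitely
many model parameters are classical \cite{Kreindler}. We know of no earlier
comparison of Problems (V) and (S).

Section 2 distributes the cost among the Wiener chaoses. Section 3 contains the
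main step, an estimate for algebraic Riccati equations, and Section 4 transfers
it to a finite horizon. Section 5 gives the consequences for variance and
sensitivity. The counterexamples are in Section 6.

\section{Preliminaries.}

The following assumptions will be used.

\medskip\noindent{\bf (H1)} All coefficients in \eqref{state} are bounded,
measurable and deterministic.

\medskip\noindent{\bf (H2)} The matrices $A,B,C_\ell,D_\ell$ do not depend on
time.

\medskip\noindent{\bf (H3)} The symmetric weights $Q_0(\cdot),R_0(\cdot),G_0$
are measurable and deterministic, and for some $\delta\in(0,1]$,
\[
0\le Q_0(s)\le\delta^{-1}I,\quad \delta I\le R_0(s)\le\delta^{-1}I,\quad
0\le G_0\le\delta^{-1}I,\quad G_0+gI\ge\delta I.
\]

Under (H2) the coefficients with hats may still depend on time. The letter $K$
denotes a constant that may change from one occurrence to the next. For numbers
or quadratic forms, $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means
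$a\lesssim b\lesssim a$.

Let $\xi^{(k)}$ be the projection of $\xi$ onto the $k$th Wiener chaos. We
recall from \cite[Chapter 1]{Nualart} that $\xi^{(0)}=\E\xi$ and
\begin{equation}\label{chaos}
\var\xi=\sum_{k\ge1}\E|\xi^{(k)}|^2,\qquad
\sen\xi=\sum_{k\ge1}k\,\E|\xi^{(k)}|^2,\qquad
\Big(\int\psi\,dW_\ell\Big)^{(k)}=\int\psi^{(k-1)}dW_\ell .
\end{equation}
For $\theta\ge1$ put
\[
\var_\theta\xi=\sum_{k\ge1}\theta^{k-1}\E|\xi^{(k)}|^2 .
\]
If $\theta>1$, then $\sen\xi\le(\sup_kk\theta^{1-k})\var_\theta\xi$. In the same
way, $\var_\theta$ controls the mean squares of the Malliavin derivatives of
all orders.

Let $Q(\cdot)\ge0$, $G\ge0$ and $R(\cdot)$ be bounded deterministic weights,
with $R$ uniformly positive definite. For a \emph{noise intensity} $\lambda>0$
and $(t,\xi)\in[0,T]\times\R^n$, consider the classical LQ problem
\begin{equation}\label{classical}
\begin{gathered}
dX=(AX+Bu)ds+\sqrt\lambda\sum_\ell(C_\ell X+D_\ell u)dW_\ell,\qquad X(t)=\xi,\\
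P^\lambda(t)[\xi]=\min_u\E\Big\{\int_t^T\big(Q[X]+R[u]\big)ds+G[X(T)]\Big\}.
\end{gathered}
\end{equation}
By \cite[Chapter 6]{YZ}, the minimum is attained by $u=\Theta^\lambda X$, where
\begin{equation}\label{RDE}
\left\{\begin{aligned}
&\dot P^\lambda+P^\lambda A+A^\top P^\lambda
+\lambda\sum_\ell C_\ell^\top P^\lambda C_\ell+Q
-(\Theta^\lambda)^\top R^\lambda\Theta^\lambda=0,\qquad P^\lambda(T)=G,\\
&R^\lambda=R+\lambda\sum_\ell D_\ell^\top P^\lambda D_\ell,\qquad
\Theta^\lambda=-(R^\lambda)^{-1}\Big(B^\top P^\lambda
+\lambda\sum_\ell D_\ell^\top P^\lambda C_\ell\Big).
\end{aligned}\right.
\end{equation}

Return to \eqref{state}. The mean control $v=\E u$ determines $\E X$, and hence
also the mean diffusion coefficients
\[
\sigma_\ell=(C_\ell+\widehat C_\ell)\E X+(D_\ell+\widehat D_\ell)v .
\]
For a $d$-tuple of vectors such as $\sigma$, we write
$Z[\sigma]=\sum_\ell Z[\sigma_\ell]$. The cost carried by the $k$th chaos is
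\[
c_k(u)=\E\Big\{\int_0^T\big(Q[X^{(k)}]+R[u^{(k)}]\big)ds+G[X^{(k)}(T)]\Big\},
\qquad k\ge1.
\]
Given a bounded deterministic gain $\Theta(\cdot)$, let $\Phi(s,t)$ be the
transition matrix of $A+B\Theta$, and define
\begin{align*}
M_0(t)[\xi]&=\int_t^T(Q+\Theta^\top R\Theta)(s)[\Phi(s,t)\xi]\,ds
+G[\Phi(T,t)\xi],\\
(\cT Z)(t)[\xi]&=\sum_\ell\int_t^TZ(s)\big[(C_\ell+D_\ell\Theta)(s)
\Phi(s,t)\xi\big]ds,\qquad M_k=\cT^kM_0 .
\end{align*}
The operator $\cT$ is linear and preserves order.

\begin{lemma}\label{levels}
Let {\rm(H1)} hold, and let $v\in L^2(0,T;\R^m)$.

{\rm(i)} We have $P^\lambda\le\sum_{k\ge0}\lambda^kM_k$, with equality if
$\Theta=\Theta^\lambda$. In particular, $P^\lambda$ is nondecreasing in
$\lambda$.

{\rm(ii)} The control $u=v+\Theta(X-\E X)$ has mean $v$, and
$c_k(u)=\int_0^TM_{k-1}[\sigma]\,ds$ for $k\ge1$.

{\rm(iii)} Every $u\in\cU$ with mean $v$ satisfies
$\sum_{k\ge1}c_k(u)\ge\int_0^TP^1[\sigma]\,ds$. Equality holds if and only if
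$u=v+\Theta^1(X-\E X)$.
\end{lemma}

\begin{proof}
(i) Since $\cT$ is a Volterra operator, the series converges uniformly, and its
sum solves $Z=M_0+\lambda\cT Z$. This is the integral form of the Lyapunov
equation for the cost of the feedback $\Theta$ in \eqref{classical}.
Monotonicity follows by using $\Theta^\Lambda$ at an intensity
$\lambda\le\Lambda$.

(ii) Put $\psi_{0,\ell}=\sigma_\ell$, and
$\psi_{k,\ell}=(C_\ell+D_\ell\Theta)X^{(k)}$ for $k\ge1$. By \eqref{chaos},
\[
X^{(k)}(s)=\sum_\ell\int_0^s\Phi(s,t)\psi_{k-1,\ell}(t)\,dW_\ell(t),\qquad
u^{(k)}=\Theta X^{(k)},\qquad k\ge1.
\]
The It\^o isometry gives $c_k(u)=\E\int_0^TM_0[\psi_{k-1}]ds$. It also gives
$\E\int_0^TZ[\psi_k]ds=\E\int_0^T(\cT Z)[\psi_{k-1}]ds$ for bounded
deterministic $Z$. Now iterate.

(iii) Let $\widetilde X=X-\E X$ and $\widetilde u=u-v$. The drift of
$\widetilde X$ is $A\widetilde X+B\widetilde u$, and its diffusion coefficients
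are $C_\ell\widetilde X+D_\ell\widetilde u+\sigma_\ell$. Apply It\^o's formula
to $P^1[\widetilde X]$. The terms linear in $\sigma$ have mean zero, so
\[
\sum_{k\ge1}c_k(u)=\int_0^TP^1[\sigma]\,ds
+\E\int_0^TR^1[\widetilde u-\Theta^1\widetilde X]\,ds.\qedhere
\]
\end{proof}

\section{An Estimate for Algebraic Riccati Equations.}

Throughout this section (H2) holds. We add an artificial control
$\zeta\in\R^n$, and for $w=(y,u,\zeta)$ we put
\[
\bA w=Ay+Bu+\zeta,\qquad \bC w=(C_\ell y+D_\ell u)_{\ell=1}^d .
\]
Let $L$ be a positive definite quadratic form in $w$, and let
$\lambda,\mu\ge0$. Consider
\begin{equation}\label{infinite}
S[\xi]=\inf_{u,\zeta}\E\int_0^\infty e^{\mu t}L[w(t)]\,dt,\qquad
dy=\bA w\,dt+\sqrt\lambda\sum_\ell(\bC w)_\ell\,dW_\ell,\quad y(0)=\xi .
\end{equation}
Multiplying $w$ by $e^{\mu t/2}$ gives an ordinary infinite-horizon LQ problem.
It is stabilizable in mean square, by taking $\zeta$ to be a large negative
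multiple of $y$. The standard theory \cite{AZ,HLY} therefore gives the
following facts.

The matrix $S$ is the unique positive definite solution of
\begin{equation}\label{ARE}
\min_{u,\zeta}\big\{2\langle Sy,\bA w\rangle+\mu S[y]+\lambda S[\bC w]
+L[w]\big\}=0,\qquad y\in\R^n .
\end{equation}
The minimizer in \eqref{ARE} is an optimal linear feedback. Under it,
$e^{\mu t}\E|y(t)|^2$ decays exponentially, and
\begin{equation}\label{identity}
e^{\mu t}\E S[y(t)]+\E\int_0^te^{\mu s}L[w(s)]\,ds=S[\xi].
\end{equation}
It\^o's formula along this optimal pair shows that, for symmetric $H$,
\begin{equation}\label{maximal}
2\langle Hy,\bA w\rangle+\mu H[y]+\lambda H[\bC w]+L[w]\ge0
\ \text{ for all }w\quad\Longrightarrow\quad H\le S .
\end{equation}
In particular, $S$ is nondecreasing in $\lambda$, $\mu$ and $L$. When
\[
L[w]=q|y|^2+|u|^2+\nu|\zeta|^2,\qquad q,\nu>0,
\]
we write $S=S(\lambda,\mu,\nu,q)$.

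We need three facts from semialgebraic geometry \cite{BCR,vdD}. Sets defined by
first-order formulas in semialgebraic data are semialgebraic. A semialgebraic
family of nonempty sets has a semialgebraic selection. A semialgebraic function
of $\e>0$ has a convergent Puiseux expansion near $0$; thus it either vanishes
for small $\e$, or is asymptotic to $c\e^a$ with $c\ne0$ and $a$ rational. By
\eqref{ARE} and the first fact, $S$ and the optimal feedback are semialgebraic
functions of $(\lambda,\mu,L)$. The use of Puiseux series to study value
functions goes back to Bewley and Kohlberg \cite{BK}.

The eigenvectors of a semialgebraic family of matrices may move with the
parameter. The first lemma removes this motion by adding finitely many dilates.

\begin{lemma}\label{hull}
Let $P(\e)$ be a semialgebraic family of positive definite matrices. There are
an integer $N\ge0$, rational numbers $a_1<\dots<a_p$, and orthogonal
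projections $\pi_1,\dots,\pi_p$ with sum $I$, all independent of $\e$, such
that for small $\e$,
\[
\sum_{i=0}^NP(2^{-i}\e)\asymp\sum_{j=1}^p\e^{-a_j}\pi_j .
\]
\end{lemma}

\begin{proof}
Expand $P(\e)^{1/2}=\sum_{k\ge k_0}\e^{k/b}F_k$. Choose $k_1\ge k_0$ with
$P(\e)^{1/2}\ge\e^{k_1/b}I$ for small $\e$. The terms with $k>k_1$ are
$o(\e^{k_1/b})$, so
\[
P(\e)[y]\asymp\Big|\sum_{k=k_0}^{k_1}\e^{k/b}F_ky\Big|^2 .
\]
With $N=k_1-k_0$, the Vandermonde matrix $(2^{-ik/b})_{i,k}$ is invertible.
Hence
\[
\sum_{i=0}^NP(2^{-i}\e)[y]\asymp\sum_{k=k_0}^{k_1}\e^{2k/b}|F_ky|^2
\asymp\sum_{k=k_0}^{k_1}\e^{2k/b}\sum_{l\le k}|F_ly|^2 .
\]
Let $V_k=\bigcap_{l\le k}\ker F_l$, so that $V_{k_0-1}=\R^n$ and
$V_{k_1}=\{0\}$. Let $\pi'_k$ be the orthogonal projection onto
$V_{k-1}\cap V_k^\perp$. The forms $\sum_{l\le k}|F_ly|^2$ and
$\sum_{l\le k}|\pi'_ly|^2$ have the same kernel, so they are comparable. The
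last display is therefore comparable to $\sum_k\e^{2k/b}|\pi'_ky|^2$. Relabel
the nonzero projections.
\end{proof}

The second lemma says that outputs of linear systems with different time scales
are almost orthogonal. The \emph{decay rates} of a Hurwitz matrix $F$ are the
real parts of the eigenvalues of $-F$.

\begin{lemma}\label{orth}
Let $f(t)=He^{Ft}\xi$ and $\tilde f(t)=\tilde He^{\tilde Ft}\tilde\xi$ take
values in the same Euclidean space, where $F,\tilde F$ are Hurwitz matrices of
size $n$. Let $0<\eta<1$. Suppose that $\alpha/\tilde\alpha\notin(\eta,1/\eta)$
whenever $\alpha$ is a decay rate of $F$ and $\tilde\alpha$ is one of
$\tilde F$. Then, in $L^2(0,\infty)$,
\[
|\langle f,\tilde f\rangle|\le2n^2\eta^{1/4}\|f\|\,\|\tilde f\| .
\]
\end{lemma}

\begin{proof}
Let $-\omega_1,\dots,-\omega_n$ be the eigenvalues of $F$. Each component of
the Laplace transform $\mathcal Lf$ is a polynomial of degree less than $n$
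divided by $\prod_k(z+\omega_k)$. These rational functions have the
Takenaka--Malmquist orthonormal basis \cite{HVW}
\[
\frac{\sqrt{2\operatorname{Re}\omega_k}}{z+\omega_k}
\prod_{l<k}\frac{z-\bar\omega_l}{z+\omega_l},\qquad k=1,\dots,n .
\]
The products have modulus one on the imaginary axis. By the Cauchy--Schwarz
inequality,
\[
|\mathcal Lf(\mathrm i\varsigma)|^2\le2\pi\|f\|^2\sum_kp_k(\varsigma),\qquad
p_k(\varsigma)=\frac{\operatorname{Re}\omega_k}
{\pi|\mathrm i\varsigma+\omega_k|^2},\qquad\varsigma\in\R .
\]
Here $p_k$ is a Cauchy density with scale $\operatorname{Re}\omega_k$.
Plancherel's theorem gives
\[
|\langle f,\tilde f\rangle|\le\|f\|\|\tilde f\|
\sum_{k,l}\int_\R\sqrt{p_k\tilde p_l}\,d\varsigma .
\]
Consider two Cauchy densities $p,\tilde p$ with scales
$\alpha\le\eta\tilde\alpha$. Let $I$ be the interval of half-length
$\sqrt{\alpha\tilde\alpha}$ about the center of $p$. Then
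$\int_{\R\setminus I}p\le\sqrt\eta$ and $\int_I\tilde p\le\sqrt\eta$. The
Cauchy--Schwarz inequality on $I$ and on its complement yields
$\int\sqrt{p\tilde p}\le2\eta^{1/4}$.
\end{proof}

We can now prove the main estimate.

\begin{proposition}\label{doubling}
Let {\rm(H2)} hold, and let $0<\lambda\le\Lambda$. There are $\mu_0,K_0\ge1$
such that
\begin{equation}\label{double}
S(\Lambda,2\mu,\nu,q)\le K_0\,S(\lambda,\mu,\nu,q)\qquad
\text{for all }\mu\ge\mu_0,\ \nu>0,\ q>0 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. For each $\e\in(0,1)$ there are then $\mu(\e)\ge1/\e$ and
$\nu(\e),q(\e)>0$ such that
\begin{equation}\label{contra}
P(\e):=S\big(\Lambda,2\mu(\e),\nu(\e),q(\e)\big)\not\le
\e^{-1}S\big(\lambda,\mu(\e),\nu(\e),q(\e)\big).
\end{equation}
We choose these three functions to be semialgebraic, and denote the
corresponding form $L$ by $L_\e$. There is $b\ge1$ such that, for each fixed
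$c>0$ and as $\e\downarrow0$,
\begin{equation}\label{dilate}
L_{c\e}\asymp L_\e,\qquad \mu(c\e)/\mu(\e)\to c^{-b}.
\end{equation}
Apply Lemma \ref{hull} to $P(\e)$, and put
\[
\Delta_\e=\sum_{j=1}^p\e^{-a_j}\pi_j,\qquad n_j[w]=\pi_j[\bC w].
\]
Then $P(\e)\lesssim\Delta_\e$ and $\Delta_\e[\bC w]=\sum_j\e^{-a_j}n_j[w]$.

By a \emph{trajectory} we mean a deterministic, locally square integrable
function $w=(y,u,\zeta)$ on $[0,\infty)$, with $y$ locally absolutely
continuous and $\dot y=\bA w$. The trajectories form a linear space that does
not depend on $\e$. The inequalities \eqref{step1}, \eqref{step2} and
\eqref{step3} below are asserted for all sufficiently small $\e$ and all
trajectories.

\medskip\noindent\emph{Step 1. An inequality with a large constant.}
Let $H=\sum_{i=0}^NP(2^{-i}\e)\asymp\Delta_\e$. Add the equations \eqref{ARE}
for the summands and use \eqref{dilate}. This gives
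\[
2\langle Hy,\bA w\rangle+K\mu(\e)H[y]+\Lambda H[\bC w]+KL_\e[w]\ge0
\qquad\text{for all }w.
\]
Integrate the derivative of $e^{K\mu(\e)t}H[y(t)]$ along a trajectory. If
$e^{K\mu(\e)t}L_\e[w]$ is integrable, then so is $e^{K\mu(\e)t}H[y]$, and the
latter tends to zero along a sequence of times. Hence, for some $K_1$,
\begin{equation}\label{step1}
\Delta_\e[y(0)]\le K_1\int_0^\infty e^{K_1\mu(\e)t}
\Big(\sum_i\e^{-a_i}n_i[w]+L_\e[w]\Big)dt .
\end{equation}

\medskip\noindent\emph{Step 2. The diagonal coefficient can be made small.}
Fix $j$, and put $Z_\e=\sum_{i\ne j}\e^{-a_i}n_i+L_\e$. We claim that for every
$\eta>0$ there is $\kappa\ge1$ such that
\begin{equation}\label{step2}
\e^{-a_j}|\pi_jy(0)|^2\le\int_0^\infty e^{\kappa\mu(\e)t}
\big(\eta\e^{-a_j}n_j[w]+\kappa Z_\e[w]\big)dt .
\end{equation}
We shall show that trajectories violating \eqref{step2} at different values of
$\e$ could be averaged to violate \eqref{step1}.

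Let $\Psi(\kappa,\e)$ be the value matrix of the right side of \eqref{step2}.
This is a problem of type \eqref{infinite} with noise intensity zero. So $\Psi$
is semialgebraic, and it is nondecreasing in $\kappa$. Suppose that the claim
fails for some $\eta$. For each $\kappa\ge1$, the set of $\e$ with
\begin{equation}\label{bad}
\Psi(\kappa,\e)\not\ge\e^{-a_j}\pi_j
\end{equation}
then accumulates at $0$. Being semialgebraic, it contains all small $\e$. Let
$\kappa(\e)$ be half the supremum of those $\kappa\in[1,1/\e]$ that satisfy
\eqref{bad}. This function is semialgebraic, tends to infinity, and satisfies
\eqref{bad} for small $\e$. Choose a semialgebraic $\xi_\e$ with
\[
|\pi_j\xi_\e|=1,\qquad\Psi(\kappa(\e),\e)[\xi_\e]<\e^{-a_j}.
\]
As $\e\downarrow0$, $\pi_j\xi_\e$ converges to a unit vector.

Let $w_\e$ be the optimal trajectory from $\xi_\e$, and set
$f_\e=(\pi_j(\bC w_\e)_\ell)_{\ell=1}^d$, so that $|f_\e|^2=n_j[w_\e]$. Then
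\begin{equation}\label{small}
\int_0^\infty e^{\kappa(\e)\mu(\e)t}|f_\e|^2dt\le\frac1\eta,\qquad
\int_0^\infty e^{\kappa(\e)\mu(\e)t}Z_\e[w_\e]\,dt
\le\frac{\e^{-a_j}}{\kappa(\e)} .
\end{equation}
The function $f_\e(t)$ is a linear image of $e^{F_\e t}\xi_\e$, where $F_\e$ is
the optimal closed-loop matrix. The ordered decay rates $\alpha_l(\e)$ of
$F_\e$ are semialgebraic and exceed $\kappa(\e)\mu(\e)/2$. Therefore
\begin{equation}\label{rates}
\alpha_l(\e)\sim d_l\,\e^{-b_l}\quad\text{with }d_l,b_l>0,\qquad
\mu(\e)=o(\alpha_l(\e)).
\end{equation}

Fix an integer $N_1>2K_1/\eta$, $N_1\ge2$. For a constant $c>1$ to be chosen,
put
\[
\e_i=c^i\e,\qquad h_i(t)=e^{K_1\mu(\e)t/2}f_{\e_i}(t),\qquad i=1,\dots,N_1 .
\]
For small $\e$ we have $\kappa(\e_i)\mu(\e_i)\ge K_1\mu(\e)$, so
$\|h_i\|^2\le1/\eta$. The decay rates associated with $h_i$ are
$\alpha_l(\e_i)-K_1\mu(\e)/2\sim\alpha_l(\e_i)$. By \eqref{rates}, the ratio
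$\alpha_l(\e_i)/\alpha_{l'}(\e_{i'})$ tends to $0$ or $\infty$ if
$b_l\ne b_{l'}$. If $b_l=b_{l'}$, it tends to $(d_l/d_{l'})c^{(i'-i)b_l}$.
Since all $b_l$ are positive, Lemma \ref{orth} allows us to fix $c$ so large
that, for small $\e$,
\[
|\langle h_i,h_{i'}\rangle|\le\frac1{N_1\eta}\quad(i\ne i'),\qquad
\text{and hence}\qquad
\Big\|\frac1{N_1}\sum_ih_i\Big\|^2\le\frac2{N_1\eta}.
\]
Apply \eqref{step1} to the trajectory $w=N_1^{-1}\sum_iw_{\e_i}$. The left side
is at least $(1-o(1))\e^{-a_j}$. On the right side, the term containing $n_j$
is at most $2K_1\e^{-a_j}/(N_1\eta)$. The remaining terms are $o(\e^{-a_j})$,
by convexity, \eqref{small}, and $Z_{\e_i}\asymp Z_\e$. Thus
$1\le2K_1/(N_1\eta)$, contrary to the choice of $N_1$. This proves
\eqref{step2}.

\medskip\noindent\emph{Step 3. A triangular system of inequalities.}
Replace $\e$ by $c\e$ in \eqref{step2}, and multiply by $c^{a_j}$. The
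coefficient of $\e^{-a_j}n_j$ remains $\eta$. For $i\ne j$, the coefficient of
$\e^{-a_i}n_i$ becomes $\kappa c^{a_j-a_i}$. Choose $c$ so large that this is
at most $\eta$ for all $i>j$, and that $\kappa c^{-b}<1$. By \eqref{dilate},
there is a constant $K_j(\eta)>0$ such that
\begin{equation}\label{step3}
\e^{-a_j}|\pi_jy(0)|^2\le\int_0^\infty e^{\mu(\e)t}
\Big\{\eta\sum_{i\ge j}\e^{-a_i}n_i[w]
+K_j(\eta)\Big(\sum_{i<j}\e^{-a_i}n_i[w]+L_\e[w]\Big)\Big\}dt .
\end{equation}
We combine these inequalities with successively chosen weights, as is done in
hypocoercivity \cite{Villani}. For $j=p,p-1,\dots,1$, define
\[
\beta_j=1+\frac2\lambda\sum_{i>j}\beta_iK_i(\eta_i),\qquad
\eta_j=\frac\lambda{2p\beta_j}.
\]
Multiply \eqref{step3}, with $\eta=\eta_j$, by $\beta_j$, and sum over $j$. The
coefficient of $\e^{-a_i}n_i$ on the right is
\[
\sum_{j\le i}\beta_j\eta_j+\sum_{j>i}\beta_jK_j(\eta_j)
\le\frac\lambda2+\frac\lambda2(\beta_i-1)\le\lambda\beta_i .
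\]
Put $K_2=\sum_j\beta_jK_j(\eta_j)$ and
$\Gamma_\e=K_2^{-1}\sum_j\beta_j\e^{-a_j}\pi_j$. Then
$\Gamma_\e\asymp\Delta_\e$, and
\[
\Gamma_\e[y(0)]\le\int_0^\infty e^{\mu(\e)t}
\big(\lambda\Gamma_\e[\bC w]+L_\e[w]\big)dt .
\]

\medskip\noindent\emph{Step 4. Conclusion.}
Let $H_\e$ be the value matrix of the last integral, so that
$\Gamma_\e\le H_\e$. Its Riccati equation gives
\[
2\langle H_\e y,\bA w\rangle+\mu(\e)H_\e[y]+\lambda\Gamma_\e[\bC w]+L_\e[w]\ge0
\qquad\text{for all }w.
\]
This inequality persists when $\Gamma_\e$ is replaced by $H_\e$. By
\eqref{maximal},
\[
P(\e)\lesssim\Delta_\e\lesssim\Gamma_\e\le H_\e\le
S\big(\lambda,\mu(\e),\nu(\e),q(\e)\big),
\]
with constants independent of small $\e$. This contradicts \eqref{contra}.
\end{proof}

\section{Comparison of Riccati Differential Equations.}

We now show that the solution of \eqref{RDE} with scalar weights is comparable,
at each time, to the solution of an algebraic equation of Section 3.

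\begin{theorem}\label{riccati}
Let {\rm(H2)} hold, and let $0<\lambda\le\Lambda$. There are constants $K,M$,
depending only on $A,B,C_\ell,D_\ell,T,\lambda,\Lambda$, with the following
property. For all weights $Q=qI$, $R=rI$, $G=gI$ with $q,g\ge0$ and $r>0$,
\begin{equation}\label{compare}
P^\lambda(t)\le P^\Lambda(t)\le KP^\lambda(t),\qquad t\in[0,T].
\end{equation}
Moreover, if $r=1$, $q>0$ and $0<\tau\le T$, then
\begin{equation}\label{twosided}
K^{-1}S_\tau\le P^\lambda(T-\tau)\le P^\Lambda(T-\tau)\le KS_\tau,\qquad
S_\tau=S\big(\lambda,M/\tau,\tau(g+q\tau),q\big).
\end{equation}
\end{theorem}

\begin{proof}
By homogeneity in $(q,r,g)$ and continuity in $q$, it suffices to prove
\eqref{twosided}. The middle inequality is Lemma \ref{levels}(i). With
$\mu_0,K_0$ from Proposition \ref{doubling}, choose $M\ge\mu_0T$ such that
$e^M\ge2K_0$. Put
\[
t=T-\tau,\qquad\mu=M/\tau\ge\mu_0,\qquad\gamma=g+q\tau,\qquad\nu=\tau\gamma .
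\]

\noindent\emph{Lower bound.}
Let $c_0=2|A|+\Lambda\sum_\ell|C_\ell|^2$ and $2k=\mu+c_0+1/\tau$. In
\eqref{infinite}, the feedback $u=0$, $\zeta=-ky$ gives
$e^{\mu s}\E|y(s)|^2\le e^{-s/\tau}|\xi|^2$. Since $2k\tau\le M+c_0T+1$,
\[
S_\tau\le\tau(q+\nu k^2)I\le K_3\gamma I
\]
for a constant $K_3\ge1$. Define $\varphi$ on $[t,T]$ by
\[
\dot\varphi=\mu\varphi-\frac q{2K_3\gamma},\qquad
\varphi(T)=\frac g{2K_3\gamma}.
\]
Explicitly,
\[
\varphi(s)=\frac1{2K_3\gamma}
\Big(ge^{-\mu(T-s)}+q\int_s^Te^{-\mu(s'-s)}ds'\Big).
\]
Thus $0\le\varphi\le\frac12$, $\varphi(t)\ge e^{-M}/(2K_3)$, and
$\varphi(T)S_\tau\le gI$. Let $H(s)=\varphi(s)S_\tau$. For $w=(y,u,0)$, equation
\eqref{ARE} yields
\begin{align*}
&\dot H[y]+2\langle Hy,Ay+Bu\rangle+\lambda H[\bC w]+q|y|^2+|u|^2\\
&\qquad\ge(\dot\varphi-\mu\varphi)S_\tau[y]
+(1-\varphi)\big(q|y|^2+|u|^2\big)\ge0 .
\end{align*}
It\^o's formula shows that $H(t)[\xi]$ is at most the cost of any control in
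\eqref{classical}. Hence $P^\lambda(t)\ge e^{-M}S_\tau/(2K_3)$.

\medskip\noindent\emph{Upper bound.}
We use a dyadic partition, in the manner of Lebeau and Robbiano \cite{LR}. Let
\[
t_1=t,\qquad t_{j+1}=t_j+2^{-j}\tau,\qquad S^j=S(\Lambda,2^j\mu,\nu,q),
\qquad j\ge1 .
\]
Then $t_j\uparrow T$. By Proposition \ref{doubling} and monotonicity,
$S^1\le K_0S_\tau$ and $S^j\le S^{j+1}\le K_0S^j$.

Start the system in \eqref{infinite}, with intensity $\Lambda$, from $y(t)=\xi$.
On $[t_j,t_{j+1})$ use the optimal feedback for $S^j$. Put
$e_j=\E S^j[y(t_j)]$. Since $2^j\mu(t_{j+1}-t_j)=M$, identity \eqref{identity}
gives
\[
\E\int_{t_j}^{t_{j+1}}L[w]\,ds\le e_j,\qquad
e_{j+1}\le K_0e^{-M}e_j\le\tfrac12e_j .
\]
Consequently,
\begin{equation}\label{nullcost}
\E\int_t^T\big(q|y|^2+|u|^2+\nu|\zeta|^2\big)ds\le2K_0S_\tau[\xi].
\end{equation}
The controls are square integrable, so $y$ extends continuously to $T$ in mean
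square. Since $\E S^1[y(t_j)]\le e_j\to0$, we have $y(T)=0$.

Now discard $\zeta$. Let $X$ be the state in \eqref{classical} with intensity
$\Lambda$ and the same control process $u$. Then $X(t)=y(t)$, and
\[
d(X-y)=\big(A(X-y)-\zeta\big)ds+\sqrt\Lambda\sum_\ell C_\ell(X-y)\,dW_\ell .
\]
Hence $\sup_s\E|X(s)-y(s)|^2\le K\tau\,\E\int_t^T|\zeta|^2ds$. It follows that
\[
P^\Lambda(t)[\xi]\le\E\int_t^T\big(2q|y|^2+|u|^2\big)ds
+(2q\tau+g)K\tau\,\E\int_t^T|\zeta|^2ds\le KS_\tau[\xi],
\]
by \eqref{nullcost} and the choice of $\nu$.
\end{proof}

Assumption (H2) is needed even in dimension one. Take $n=m=d=1$, $A=C_1=0$,
$B=1$, $D_1(s)=\sqrt{T-s}$, $q=0$, $r=1$ and $\lambda>1$. Direct integration of
\eqref{RDE} shows that $\Sigma=1/P^\lambda(T-\tau)$ satisfies
$(\lambda-1)\tau=g^{\lambda-1}\Sigma^\lambda-\Sigma$. Thus
$P^\lambda(0)\asymp g^{1-1/\lambda}$ as $g\to\infty$, and even the exponent
depends on the noise intensity.

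\section{Variance and Sensitivity.}

Our first result is the reverse Poincar\'e inequality. It concerns the control
system itself and involves no cost functional.

\begin{theorem}\label{main1}
Let {\rm(H1)} and {\rm(H2)} hold, and let $\theta>1$. There is a constant $K$,
depending only on $A,B,C_\ell,D_\ell,T,\theta$, with the following property.
For every $x$ and every $u\in\cU$, with state $X$, there is
$u^\sharp\in\cU$, with state $X^\sharp$, such that $\E u^\sharp=\E u$,
$\E X^\sharp=\E X$, and
\begin{equation}\label{reverse}
\begin{gathered}
\var_\theta X^\sharp(T)\le K\var X(T),\\
\int_0^T\var_\theta X^\sharp\,ds\le K\int_0^T\var X\,ds,\qquad
\int_0^T\var_\theta u^\sharp\,ds\le K\int_0^T\var u\,ds .
\end{gathered}
\end{equation}
In particular, these inequalities hold with $\sen$ in place of $\var_\theta$,
after enlarging $K$. If the three right sides are positive, one can take
$u^\sharp=\E u+\Theta(X^\sharp-\E X)$ with a bounded deterministic gain
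$\Theta(\cdot)$.
\end{theorem}

\begin{proof}
For $\e>0$, choose the weights $Q=qI$, $R=rI$, $G=gI$ by
\[
\frac1q=\e+\int_0^T\var X\,ds,\qquad
\frac1r=\e+\int_0^T\var u\,ds,\qquad
\frac1g=\e+\var X(T).
\]
In \eqref{state}, use the control $u^\e=\E u+\Theta^\theta(X^\e-\E X^\e)$,
whose gain is designed for the larger intensity $\theta$. It has the same mean
as $u$, and hence the same mean state and the same $\sigma$. By Lemma
\ref{levels} and Theorem \ref{riccati},
\[
\sum_{k\ge1}\theta^{k-1}c_k(u^\e)=\int_0^TP^\theta[\sigma]\,ds
\le K\int_0^TP^1[\sigma]\,ds\le K\sum_{k\ge1}c_k(u)\le3K .
\]
The left side equals
\[
q\int_0^T\var_\theta X^\e\,ds+r\int_0^T\var_\theta u^\e\,ds
+g\var_\theta X^\e(T).
\]
This proves \eqref{reverse} for $u^\e$, with constant $3K$ and an error $3K\e$.
If the three variances are positive, we may take $\e=0$ from the start.

In general, $u^\e$ stays bounded in $\cU$ as $\e\downarrow0$. Let $u^\sharp$ be
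a weak limit point. The state is a continuous affine function of the control.
The left sides of \eqref{reverse} are therefore convex and lower semicontinuous
functions of the control, and so they are weakly lower semicontinuous. The
inequalities and the constraint on the mean pass to the limit.
\end{proof}

The next theorem shows that the solution of Problem (V) needs no replacement.
Under (H1) and (H3), $J_V$ is continuous and uniformly convex, so this solution
exists and is unique. We define $c_k$ with the weights
\begin{equation}\label{weights}
Q=Q_0+qI,\qquad R=R_0+\rho I,\qquad G=G_0+gI .
\end{equation}

\begin{theorem}\label{main2}
Let {\rm(H1)--(H3)} hold. There are $K\ge1$ and $\vartheta\in(0,1)$, depending
only on $A,B,C_\ell,D_\ell,T,\delta$, such that the optimal control $\bar u$ of
Problem {\rm(V)} satisfies
\begin{equation}\label{tail}
c_k(\bar u)\le K\vartheta^k\sum_{j\ge1}c_j(\bar u),\qquad k\ge1,
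\end{equation}
and
\begin{equation}\label{order}
J_S(\bar u)\le KJ_V(\bar u)\le K\inf_{u\in\cU}J_S(u).
\end{equation}
In particular, the constants do not depend on $x,q,\rho,g$ or on the mean-field
coefficients.
\end{theorem}

\begin{proof}
We first extend \eqref{compare} to the weights \eqref{weights}. For the system
in \eqref{classical} with $\lambda\le1$,
\[
\E\int_t^T|X|^2ds\le K\Big(|\xi|^2+\E\int_t^T|u|^2ds\Big)
\le K\Big(\E|X(T)|^2+\E\int_t^T|u|^2ds\Big).
\]
The second inequality follows by solving the equation for $\E X$ backward.
Together with (H3), this shows that the cost of any control under
\eqref{weights} is comparable to its cost under the scalar weights
$(q,1+\rho,1+g)$. The constants do not depend on $t,\xi,q,\rho,g$. Theorem
\ref{riccati} now gives $K_4\ge1$ such that
\[
P:=P^1\le K_4P^{1/2}\qquad\text{on }[0,T],
\]
where the superscripts denote intensities.

Form $\cT$ and $M_k$ with $\Theta=\Theta^1$, so that $P=\sum_kM_k$. Choose $N$
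with $2^N\ge2K_4$. By Lemma \ref{levels}(i),
\[
P\le K_4\sum_{k\ge0}2^{-k}M_k\le K_4\sum_{k<N}M_k+\tfrac12P .
\]
So the first $N$ terms carry a fixed fraction of the cost, at every time and in
every direction:
\[
\cT^NP=P-\sum_{k<N}M_k\le\Big(1-\frac1{2K_4}\Big)P .
\]
Since $\cT$ preserves order, $M_0\le P$ and $\cT P\le P$, we obtain
\begin{equation}\label{geometric}
M_k\le\cT^kP\le\Big(1-\frac1{2K_4}\Big)^{\lfloor k/N\rfloor}P .
\end{equation}

Now $J_V(u)$ is the sum of $\sum_{k\ge1}c_k(u)$ and a nonnegative term that
depends on $u$ only through $\E u$. By Lemma \ref{levels}(iii), the optimal
control has the form $\bar u=\E\bar u+\Theta^1(\bar X-\E\bar X)$, as found in
\cite{Yong}. Lemma \ref{levels}(ii) and \eqref{geometric} give \eqref{tail}.
Finally, $qI\le Q$, $\rho I\le R$ and $gI\le G$, so
\[
J_S(\bar u)-J_V(\bar u)\le\sum_{k\ge1}(k-1)c_k(\bar u)
\le K\sum_{k\ge1}c_k(\bar u)\le KJ_V(\bar u).
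\]
The second inequality in \eqref{order} holds because $J_V\le J_S$.
\end{proof}

We turn to the price of a small terminal variance when the mean is prescribed.
Fix $x$, $q\ge0$, $r>0$ and $v\in L^2(0,T;\R^m)$, and let
\[
F(g)=\inf\Big\{\int_0^T\big(q\var X+r\var u\big)ds+g\var X(T)\ :\
u\in\cU,\ \E u=v\Big\}.
\]

\begin{corollary}\label{price}
Let {\rm(H1)} and {\rm(H2)} hold. Suppose that $\sigma$ is real analytic on a
neighborhood of $[0,T]$ and is not identically zero. Then there are a rational
$\alpha\in[0,1]$ and $\beta\in\{0,1\}$ such that
\[
F(g)\asymp g^\alpha(\log g)^\beta\qquad\text{as }g\to\infty .
\]
The pair $(\alpha,\beta)$ is unchanged if $\var$ is replaced by $\sen$, or if
all diffusion coefficients in \eqref{state} are multiplied by the same positive
constant.
\end{corollary}

\begin{proof}
We may assume $r=1$. By Lemma \ref{levels},
$F(g)=\int_0^TP^1[\sigma]ds$, and the corresponding infimum with $\sen$ lies
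between this number and $\int_0^TP^2[\sigma]ds$, because $k\le2^{k-1}$.
Multiplying the diffusion coefficients by $\sqrt\lambda$ changes $F(g)$ to
$\lambda\int_0^TP^\lambda[\sigma]ds$. So the last assertion follows from
\eqref{compare}.

By \eqref{twosided}, $F(g)\asymp\int_0^Tf(g,\tau)\,d\tau$ with
$f(g,\tau)=S_\tau[\sigma(T-\tau)]$. If $q=0$, replace $S_\tau$ by its decreasing
limit as $q\downarrow0$, which is again semialgebraic. The function $f$ is
nonnegative and globally subanalytic.

We apply the preparation theorem for such functions \cite{LionRolin}. For large
$g$, it divides $(0,T)$ into finitely many points and intervals, with endpoints
globally subanalytic in $g$. On each interval,
$f(g,\tau)\asymp a(g)|\tau-b(g)|^\varrho$, where $a\ge0$ and $b$ are globally
subanalytic, $\varrho$ is rational, and $b(g)$ lies outside the interval.
Integrating, we find that $F(g)$ is comparable to a finite sum of terms
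$a_1(g)$ and $a_1(g)\log a_2(g)$, with $a_1\ge0$ and $a_2\ge1$ globally
subanalytic. Such functions of $g$ are eventually zero, or comparable to a
rational power of $g$. Also, $\log a_2(g)$ is comparable to $\log g$ if $a_2$
is unbounded, and to $a_2(g)-1$ otherwise. This gives the stated order. Since
$0<F(1)\le F(g)\le gF(1)$ for $g\ge1$, we have $\alpha\in[0,1]$.
\end{proof}

For the system $dX=bu\,ds+X\,dW$ of \cite[Section 5]{Yong}, with $b\ne0$, $q=0$
and $g\ge1$, one has $P^1(T-\tau)\asymp(\tau+1/g)^{-1}$ and $\sigma=\E X$. Hence
$F(g)\asymp\log g$ whenever the prescribed terminal mean is nonzero.

\section{An Uncertainty Principle.}

The results of Section 5 use constant coefficients and the variance of the
whole state. We show that neither feature can be dropped. Let $T=1$, $d=m=1$,
and write $\tau=1-s$. Consider the state $X=(z,y)$ given by
\begin{equation}\label{ex1}
\left\{\begin{aligned}
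dz&=\big(1-\tfrac54\tau\big)u\,ds+\sqrt2\,\tau u\,dW,&z(0)&=1,\\
dy&=(z+\tau^2u)\,dW,&y(0)&=0 .
\end{aligned}\right.
\end{equation}
Consider also the system with constant coefficients
\begin{equation}\label{ex2}
\left\{\begin{aligned}
&dz_1=(z_2+u)\,ds,\qquad dz_2=-\tfrac54u\,ds+\sqrt2\,u\,dW,\\
&dy_1=y_2\,ds+z_1\,dW,\qquad dy_2=y_3\,ds+z_2\,dW,\qquad dy_3=2u\,dW,
\end{aligned}\right.
\end{equation}
where $z_1(0)=1$ and the other coordinates start from zero.

\begin{theorem}\label{uncertainty}
{\rm(i)} For every $u\in\cU$, the solution of \eqref{ex1} satisfies
$\var y(1)>0$ and
\begin{equation}\label{UP}
\var y(1)\cdot\sen y(1)\ge4/9^4 .
\end{equation}

{\rm(ii)} There is $K$ such that, for every $\e\in(0,\frac13]$, some
$u\in\cU$ gives
\[
z(1)=0,\qquad\var y(1)\le K\e^{1/2},\qquad\sen y(1)\le K\e^{-1/2}.
\]

{\rm(iii)} In Problem {\rm(V)} for \eqref{ex1}, take
$J_0(u)=\E\int_0^1u^2ds$ and $q=\rho=0$. As $g\to\infty$, the optimal pair
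satisfies
\[
\var\bar X(1)\to0,\qquad\sen\bar X(1)\to\infty,\qquad
J_S(\bar u)\big/\inf J_S\to\infty .
\]

{\rm(iv)} For \eqref{ex2}, we have $\inf_u\var y_1(1)=0$, and $y_1(1)$
satisfies \eqref{UP} for every $u\in\cU$.
\end{theorem}

\begin{proof}
(i) Let $h=z+\tau^2u$, $V=\var y(1)$ and $U=\sen y(1)$. By \eqref{chaos},
\begin{equation}\label{VU}
V=\E\int_0^1h^2ds,\qquad U=\sum_{k\ge0}(k+1)\,\E\int_0^1|h^{(k)}|^2ds .
\end{equation}
Define a test process on $[0,1)$ by
\[
dY=\phi\,ds-\frac{\sqrt2}\tau Y\,dW,\qquad
\phi=-\frac{1+\frac54\tau}{\tau^2}\,Y,\qquad Y(0)=1 .
\]
Then $\frac d{ds}\E Y^2=-\frac5{2\tau}\E Y^2$. Hence $\E Y^2=\tau^{5/2}$ and
$\E\phi^2\le\frac{81}{16}\tau^{-3/2}$. The drift of $zY$ is
\[
z\phi+\big(1-\tfrac54\tau\big)uY-2uY=h\phi .
\]
So $\E[z(t)Y(t)]=1+\int_0^t\E[h\phi]\,ds$ for $t<1$. As $z$ is bounded in mean
square, the left side tends to zero when $t\uparrow1$. Therefore
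\begin{equation}\label{duality}
1\le\int_0^1\big|\E[h\phi]\big|\,ds ,
\end{equation}
and in particular $V>0$.

The variable $\phi(s)$ is a deterministic multiple of a stochastic exponential
with a deterministic integrand, whose squared $L^2$ norm is
$\chi=2(1/\tau-1)$. Its chaos expansion thus has Poisson weights:
$\E|\phi^{(k)}|^2=e^{-\chi}\frac{\chi^k}{k!}\,\E\phi^2$. It follows that
\[
\sum_{k\ge0}\frac{\E|\phi^{(k)}|^2}{k+1}=\frac{1-e^{-\chi}}\chi\,\E\phi^2
\le\frac{\E\phi^2}{1+\chi/2}=\tau\,\E\phi^2\le\frac{81}{16}\tau^{-1/2}.
\]
For $0<\e\le1$, split the integral in \eqref{duality} at $\tau=\e$. Apply the
Cauchy--Schwarz inequality on $\{\tau>\e\}$, and apply it with the weights $k+1$
on $\{\tau\le\e\}$. This gives
\[
1\le\frac{9\sqrt2}4\big(V^{1/2}\e^{-1/4}+U^{1/2}\e^{1/4}\big).
\]
If $U=\infty$, then \eqref{UP} is clear. Otherwise take $\e=V/U\le1$. We obtain
$1\le\frac9{\sqrt2}(VU)^{1/4}$, which is \eqref{UP}.

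(ii) Put $a=0$ for $\tau>\e$, and $a=3\tau$ for $\tau\le\e$, so that
$0\le a\le1$. On $[0,1)$ use the feedback $u=-(1-a)z/\tau^2$. Then $h=az$, and
\[
\frac d{ds}\E z^2=\frac{(1-a)(\frac52\tau-2a)}{\tau^2}\,\E z^2 .
\]
Hence $\E z^2=\tau^{-5/2}$ for $\tau\ge\e$, and
\[
\E z^2=\e^{-6}\tau^{7/2}e^{21(\e-\tau)/2}\le e^{7/2}\e^{-6}\tau^{7/2}
\qquad\text{for }\tau\le\e .
\]
Since $\E u^2\le\tau^{-4}\E z^2$ is integrable, $u$ belongs to $\cU$, and
$z(1)=0$. Again $h(s)$ has Poisson chaos weights, now with parameter at most
$2(1/\tau-1)$. By \eqref{VU},
\[
V=\int_0^\e9\tau^2\,\E z^2\,d\tau\le K\e^{1/2},\qquad
U\le\int_0^\e\frac2\tau\cdot9\tau^2\,\E z^2\,d\tau\le K\e^{-1/2}.
\]

(iii) Comparing $\bar u$ with the control in (ii) gives
$\limsup_{g\to\infty}\var\bar X(1)\le K\e^{1/2}$ for every $\e$. So
$\var\bar X(1)\to0$, and (i) gives $\sen\bar X(1)\to\infty$. The zero control
gives $X(1)=(1,W(1))$, so $J_S(0)=g$. Hence
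$J_S(\bar u)/\inf J_S\ge\sen\bar X(1)$.

(iv) By It\^o's formula, $z=z_1+\tau z_2$ and
$y=y_1+\tau y_2+\frac12\tau^2y_3$ solve \eqref{ex1}. Thus $y_1(1)=y(1)$, and
(i) and (ii) apply.
\end{proof}

For \eqref{ex1}, a large variance penalty makes the terminal state far more
sensitive than it would be with no control at all. Moreover, \eqref{UP} and the
Poincar\'e inequality show that no control brings the sensitivity below
$2/81$. A separation of this last kind can occur at only one noise intensity.

\begin{proposition}\label{critical}
Let {\rm(H1)} hold, and fix $x$ and a matrix $H$ with $n$ columns. Multiply all
diffusion coefficients in \eqref{state} by $\sqrt\lambda$. There is at most one
$\lambda>0$ for which
\[
\inf_u\var\big(HX(T)\big)=0<\inf_u\sen\big(HX(T)\big).
\]
\end{proposition}

\begin{proof}
Let $\lambda<\Lambda$, and let $(X,u)$ be a state-control pair at intensity
$\Lambda$. Multiply the $k$th chaos components of both processes by
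$(\lambda/\Lambda)^{k/2}$. By \eqref{chaos}, the result $(X',u')$ is a
state-control pair at intensity $\lambda$, and
\[
\sen\big(HX'(T)\big)\le\Big(\sup_kk(\lambda/\Lambda)^k\Big)
\var\big(HX(T)\big).
\]
So if the infimum of the variance is zero at $\Lambda$, then the infimum of the
sensitivity is zero at every smaller intensity.
\end{proof}

We close with two limitations. First, Proposition \ref{doubling} was proved by
contradiction, and we have no explicit bounds for the constants in Section 5.
Second, all our results concern deterministic coefficients and a finite
horizon. Theorem \ref{uncertainty} shows that boundedness and analyticity in
time cannot replace (H2). It remains open to describe the time-dependent or
random coefficients for which Theorem \ref{main1} holds.

\begin{thebibliography}{99}\small

\bibitem{AKPP} J. Ackermann, T. Kruse, P. Petrov and A. Popier, Matrix Riccati
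BSDEs with singular terminal condition and stochastic LQ control with linear
terminal constraint, arXiv:2601.03747.

\bibitem{AZ} M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati
equations, and indefinite stochastic linear quadratic controls,
\emph{IEEE Trans. Automat. Control} 45 (2000), 1131--1143.

\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm, Noise sensitivity of
Boolean functions and applications to percolation,
\emph{Publ. Math. IH\'ES} 90 (1999), 5--43.

\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic
games, \emph{Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{Chatterjee} S. Chatterjee, \emph{Superconcentration and Related
Topics}, Springer, 2014.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

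\bibitem{GTYZ} B. Goldys, G. Tessitore, J. Yang and Z. Zhou, Multiscale
linear-quadratic stochastic optimal control with multiplicative noise,
arXiv:2011.09238.

\bibitem{HVW} P. Heuberger, P. Van den Hof and B. Wahlberg (eds.),
\emph{Modelling and Identification with Rational Orthogonal Basis Functions},
Springer, 2005.

\bibitem{HLY} J. Huang, X. Li and J. Yong, A linear-quadratic optimal control
problem for mean-field stochastic differential equations in infinite horizon,
\emph{Math. Control Relat. Fields} 5 (2015), 97--139.

\bibitem{Kreindler} E. Kreindler, On minimization of trajectory sensitivity,
\emph{Internat. J. Control} 8 (1968), 89--96.

\bibitem{KS} H. Kwakernaak and R. Sivan, The maximally achievable accuracy of
linear optimal regulators and linear optimal filters,
\emph{IEEE Trans. Automat. Control} 17 (1972), 79--86.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la
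chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LionRolin} J.-M. Lion and J.-P. Rolin, Th\'eor\`eme de pr\'eparation
pour les fonctions logarithmico-exponentielles, \emph{Ann. Inst. Fourier} 47
(1997), 859--884.

\bibitem{LT} F. Liu and P. Tsiotras, Optimal covariance steering for
continuous-time linear stochastic systems with multiplicative noise,
arXiv:2206.11735.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of
controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics},
2nd ed., Springer, 2006.

\bibitem{Seidman} T. I. Seidman, How violent are fast controls?,
\emph{Math. Control Signals Systems} 1 (1988), 89--95.

\bibitem{Sun} J. Sun, Mean-field stochastic linear quadratic optimal control
problems: open-loop solvabilities, \emph{ESAIM Control Optim. Calc. Var.} 23
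(2017), 1099--1127.

\bibitem{Villani} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202
(2009), no.~950.

\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control
problems with random coefficients: an operator-theoretic Lyapunov--Riccati
framework, arXiv:2612.20399.

\bibitem{XX} J. Xiong and W. Xu, Mean-field stochastic linear quadratic control
problem with random coefficients, arXiv:2406.04621.

\bibitem{Yong} J. Yong, A linear-quadratic optimal control problem for
mean-field stochastic differential equations, arXiv:1110.1564; journal version
in \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian
Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}
\end{document}
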